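# How Much Sharpe Ratio Can a Tuned $R^2$ Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Malamud, and Zhou (2024) argue that out-of-sample $R^2$ is a poor guide to the economic value of a return forecast. We ask how poor it can be once ridge shrinkage is tuned. We work in the high-dimensional limit of their model, with i.i.d. Gaussian data, isotropic Gaussian coefficients, and an analyst who observes a fraction $q$ of a set of correlated signals. If the signal covariance has randomly oriented eigenvectors, the penalty that maximizes $R^2$ earns at least $1/\sqrt{2-q}$ of the best ridge Sharpe ratio. This holds for every bounded spectrum, complexity, and signal strength, and the constant is best possible for each $q$. If the signals merely have equal variances and enter in random order, a universal constant still holds, whatever their correlations. If either of these two conditions is dropped, no constant holds uniformly in $q$.

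**Keywords:** Market timing, ridge regression, mis-specification, forecast evaluation, random matrix theory

**JEL:** C52, C53, C58, G11

## 1 Introduction

Return prediction models are usually tuned for forecast accuracy and then judged by trading performance. Kelly, Malamud, and Zhou (2024), henceforth KMZ, show that the two criteria can disagree sharply. A ridge regression with too little shrinkage can have a hugely negative out-of-sample $R^2$ and a positive Sharpe ratio. They recommend giving $R^2$ less weight.

Consider two analysts who run ridge regression on the same signals. One chooses the penalty that maximizes $R^2$, which is the target of ordinary cross-validation. The other chooses the penalty that maximizes the Sharpe ratio. KMZ prove that the choices coincide if the model is correctly specified, or if the omitted signals are asymptotically uncorrelated with the included ones (their Propositions 4 and 6). They remark that the choices can differ under mis-specification (their Section 4.2), but give no bound. How much can the first analyst lose?

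The Sharpe ratio is an increasing function of the correlation $\rho$ between forecast and return. We therefore study the *gap*

$$\Gamma=\frac{\sup_z\rho^2(z)}{\sup_z R^2(z)}\ \ge 1,$$

where $z$ is the ridge penalty. The first analyst earns at least $\Gamma^{-1/2}$ of the Sharpe ratio of the second. In the cases that KMZ solve, $\Gamma=1$.

Our answer is summarized below. Here $q\in(0,1)$ is the fraction of signals observed. The worst case is taken over covariance matrices, complexity, and signal strength.

| Restriction on the signals | Worst-case gap $\Gamma$ |
|---|---|
| Randomly oriented covariance matrix | exactly $2-q$ |
| Equal variances and random order | at most $\min\{42,\,1/q\}$ |
| Random order only | between $(1+q)^2/(4q)$ and $1/q$ |
| Equal variances only | at least $1/(2q^2)$ |
| None | infinite |

The first row is our main result. For randomly oriented signals, tuning for $R^2$ never costs more than 30% of the Sharpe ratio. The second row shows that a bounded gap does not depend on this symmetry: standardizing the signals and choosing them at random is enough. The remaining rows show that neither step can be skipped. In our examples, the loss is suffered by *every* penalty with a positive $R^2$.

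Our environment has three restrictions. Data are Gaussian and independent over time. Coefficients are isotropic, as in KMZ, and Gaussian. Performance is measured in the limit where the number of signals grows in proportion to the sample. All comparisons are between ridge regressions on the same signals.

On the technical side, neither optimal penalty has a closed form. We work instead with a third penalty at which, in an auxiliary problem, expected return equals leverage. Heavier and lighter shrinkage are then controlled by separate arguments.

The closest earlier results are the two propositions of KMZ just cited. The link between $R^2$ and the Sharpe ratio at known parameters is due to Campbell and Thompson (2008). Leitch and Tanner (1991) and Cenesizoglu and Timmermann (2012) document its weakness for estimated models. Nagel (2025), Kelly and Malamud (2025), Guo et al. (2026), and Dörsek (2026) debate the evidence and assumptions of KMZ.

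In statistics, Bach (2024), LeJeune et al. (2024), Patil and LeJeune (2024), and Simon et al. (2024) analyze regression on randomly projected features, and we rely on the same limit theory. Dhillon et al. (2013) and Ali et al. (2019) prove constant-factor comparisons between two estimators under one loss. We compare two criteria along one family of estimators. We know of no earlier bound on $\Gamma$ when omitted and included signals have non-negligible correlation.

Section 2 describes the environment, and Section 3 collects the random matrix tools. Section 4 treats randomly oriented signals and Section 5 general correlations. Section 6 concludes. Proofs are in the appendix.

## 2 Environment

### 2.1 Asset Dynamics

**Assumption 1** *Excess returns follow $R_{t+1}=S_t'\beta+\varepsilon_{t+1}$. Given a positive semi-definite $P\times P$ matrix $\Psi$, the variables $S_t\sim N(0,\Psi)$, $\varepsilon_t\sim N(0,1)$, and $\beta\sim N(0,bP^{-1}I)$ are all independent, with $b>0$.*

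The analyst has $T$ observations of returns and of the first $P_1$ signals, $S_t^{(1)}$. Let $\Sigma=\Psi_{1,1}$ be the covariance of these signals, with eigenvalues $x_j$ and unit eigenvectors $e_j$. Define

$$g_j=e_j'(\Psi^2)_{1,1}e_j/x_j,$$

with $g_j=0$ if $x_j=0$. The $j$th observed principal component explains an expected $bg_j/P$ of return variance. Since $(\Psi^2)_{1,1}=\Sigma^2+\Psi_{1,2}\Psi_{2,1}$ and $\Psi^2\preceq\|\Psi\|\Psi$, we have $x_j\le g_j\le\|\Psi\|$. The excess $g_j-x_j$ is predictability inherited from omitted signals.

**Assumption 2** *As $T\to\infty$, $P/T\to c\in(0,\infty)$ and $P_1/P\to q\in(0,1)$. The possibly random matrices $\Psi$ are uniformly bounded. The measures*

$$T^{-1}\sum_i\delta_{\lambda_i(\Psi)},\qquad T^{-1}\sum_j\delta_{x_j},\qquad T^{-1}\sum_jx_jg_j\delta_{x_j}$$

*converge weakly in probability to non-random limits $N$, $n$, and $xg(x)\,n(dx)$. The measure $n$ is not concentrated at zero.*

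For deterministic $\Psi$, the three measures always converge along a subsequence. The function $g$ is bounded and satisfies $g(x)\ge x$. We set $g(0)=0$. We write $k=cq$ for the mass of $n$, and $\tau=\int\lambda\,dN$. The limiting return variance is $V=1+b\tau/c$. We call a specification satisfying both assumptions an *economy*.

### 2.2 Timing Strategies and Performance Evaluation

For $z>0$, the analyst estimates

$$\hat\beta(z)=\Big(zI+T^{-1}\sum_tS_t^{(1)}S_t^{(1)\prime}\Big)^{-1}T^{-1}\sum_tS_t^{(1)}R_{t+1}$$

and holds the position $\hat\pi=\hat\beta(z)'S^{(1)}$ out of sample. Let $\mathcal E$, $\mathcal L$, and $M$ be the probability limits of $\mathbb E[\hat\pi R]$, $\mathbb E[\hat\pi^2]$, and $\mathbb E[(R-\hat\pi)^2]$, conditional on $\Psi$, $\beta$, and the training data. Then

$$R^2=\frac{V-M}{V}=\frac{2\mathcal E-\mathcal L}{V}\ \le\ \frac{\mathcal E^2}{V\mathcal L}=\rho^2 .$$

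Following KMZ, the Sharpe ratio is the limit of $\mathbb E[\hat\pi R]/\mathbb E[\hat\pi^2R^2]^{1/2}$. By conditional normality, the second moment converges to $2\mathcal E^2+V\mathcal L$. Thus

$$SR=\varphi(\rho^2),\qquad \varphi(y)=\sqrt{y/(1+2y)}.$$

Let $R^2_*$ and $SR_*$ denote suprema over $z>0$. Since $\varphi(\Gamma y)\le\sqrt\Gamma\varphi(y)$,

$$SR_*\le\sqrt\Gamma\,\varphi(R^2_*),\qquad SR(z)\ge\varphi(R^2(z))\quad\text{if }R^2(z)>0.\tag{1}$$

So a penalty that maximizes $R^2$ earns at least $\Gamma^{-1/2}SR_*$. If the maximum is not attained, this holds in the limit along every maximizing sequence.

For lower bounds we use a stronger notion. An economy has *tuning loss at least $\gamma$* if

$$SR_*^2\ge\gamma\,SR(z)^2\quad\text{for every }z\text{ with }R^2(z)>0.$$

By (1), this implies $\Gamma\ge\gamma$.

## 3 Ridge Regression and Random Matrices

For $\kappa>0$, let $\ell=\ell_\kappa(x)=x/(x+\kappa)$ and define

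$$d=\int\ell\,dn,\qquad D=\int\ell^2dn,\qquad E=\int g\ell\,dn,\qquad L=\int(1+g)\ell^2dn .$$

Call $\kappa$ *feasible* if $d(\kappa)<1$. The feasible set is an interval $(\kappa_{\min},\infty)$, which $z=\kappa(1-d(\kappa))$ maps bijectively onto $(0,\infty)$.

We use the following standard result (Rubio and Mestre, 2011; Hastie et al., 2022).

**Fact 1** *Consider ridge regression with fixed $z>0$ on $T$ i.i.d. observations, with dimension proportional to $T$. Let the regressors be $N(0,\Sigma)$, with eigenvalues bounded away from zero and infinity. Let the coefficient $\theta$ have bounded norm, and let the independent Gaussian noise have bounded variance $s^2$. If $\kappa$ solves $z=\kappa(1-T^{-1}\operatorname{tr}\ell_\kappa(\Sigma))$, then, in probability,*

$$\theta'\Sigma\hat\beta-\theta'\Sigma\ell_\kappa(\Sigma)\theta\to0,$$

$$s^2+(\hat\beta-\theta)'\Sigma(\hat\beta-\theta)-\frac{s^2+\theta'\Sigma(I-\ell_\kappa(\Sigma))^2\theta}{1-T^{-1}\operatorname{tr}\ell_\kappa(\Sigma)^2}\to0 .$$

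It yields the following counterpart of KMZ's Proposition 5.

**Proposition 1** *In any economy, with $a=b/c$ and $z=\kappa(1-d)$,*

$$\mathcal E=aE,\qquad M=\frac{V-a\int g(2\ell-\ell^2)\,dn}{1-D},\qquad \mathcal L=a\int g\ell^2dn+MD .$$

Forecast error feeds back into leverage through the term $MD$. We remove this feedback by freezing $M$ at its infimum $M_*\ge1$. Replacing $(\Psi,b,z)$ by $(t\Psi,b/t,tz)$ changes no forecast, so we may choose units in which $a=M_*$. In these *normalized units*, put

$$r=\frac{V-M_*}{M_*},\qquad C(\kappa)=\frac{E^2}{L},\qquad B(\mu)=\int\frac{\lambda^2}{\lambda+\mu}\,dN .$$

**Lemma 1** *In normalized units:*

*i) $2E-L\le r$ for every feasible $\kappa$. Also $r>0$ and $\tau<1+r$.*

*ii) $\Gamma\le\sup_\kappa C(\kappa)/r$.*

*iii) $C(\kappa)\le B(1)$ and $C(\kappa)\le\int g\,dn\le\tau$ for all $\kappa>0$.*

*iv) If $L\le E$ and $d\le\tau-E$ at some $\kappa>0$, then $E(\kappa)\le r$.*

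## 4 Prediction and Performance With Randomly Oriented Signals

Signals are *randomly oriented* if $\Psi=O\Lambda O'$, where $\Lambda$ is diagonal and $O$ is an independent Haar orthogonal matrix. This is the symmetry of linear random features with Gaussian weights. It does not restrict the spectrum. Unless the limiting spectrum is a single point, $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})$ is of order $P$, so KMZ's Proposition 6 does not apply.

### 4.1 The Sharp Bound

**Theorem 1 (Cost of Tuning for $R^2$)** *Under Assumptions 1 and 2, suppose that signals are randomly oriented. Then*

$$\Gamma\le2-q .$$

*In particular, a penalty that maximizes $R^2$ earns at least $SR_*/\sqrt{2-q}$.*

*Conversely, for each $q\in(0,1)$ and $\gamma<2-q$, some economy with randomly oriented signals and this $q$ has tuning loss at least $\gamma$.*

As $q\to1$, the bound recovers KMZ's result for correctly specified models. As $q\to0$, the model omits almost every signal, yet the gap stays below two.

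The theorem also gives a necessary condition for profitability. The conventional, centered Sharpe ratio equals $\rho/\sqrt{1+\rho^2}\le\rho$. Suppose that some ridge strategy in such an economy earns an annualized Sharpe ratio of 0.3 on monthly data. Then some penalty delivers a monthly $R^2$ of at least $0.3^2/24=0.375\%$.

### 4.2 Heavy and Light Shrinkage

Call $\kappa$ *calibrated* if $L=E$. As $\kappa\to0$, $L-E\to n((0,\infty))>0$. At $\kappa=1$, we have $L\le E$ because $g\ge x$. Hence there is a smallest calibrated value $\bar\kappa\in(0,1]$. Bars denote quantities evaluated there.

The next result bounds the gain from heavier shrinkage. It needs no symmetry.

**Proposition 2** *In any economy, for all $\kappa\ge\bar\kappa$,*

$$C(\kappa)\le\bar E+\frac{2}{3\sqrt3-2}\int(g-x)\bar\ell\,dn .$$

The coefficient is about 0.63. The integral is the part of $\bar E$ inherited from omitted signals. Under random orientation it is at most $(1-q)\bar E$.

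The worst case comes from lighter shrinkage. Suppose that $\Psi$ is a projection. Every observed principal component with positive variance is then equally predictive, even though the eigenvalues of $\Sigma$ are dispersed. The best forecast shrinks all components equally.

When signals are weak, a positive $R^2$ requires very small positions. Ridge regression can shrink that far only by weighting components in proportion to their eigenvalues. The Sharpe ratio ignores scale and does not need this distortion. A projection of rank $qP$ approaches the factor $2-q$ as $b\to0$ and then $c\to0$.

## 5 General Correlation Structures

Signals are *standardized* if every diagonal entry of $\Psi$ equals the same constant. They are *randomly ordered* if $\Psi$ is obtained from an arbitrary matrix by an independent, uniformly random relabeling of the signals. Neither condition restricts the pattern of correlations. Both have counterparts in KMZ's empirical design, which draws features at random and scales them by their standard deviations.

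**Theorem 2** *Under Assumptions 1 and 2, suppose that signals are randomly ordered. Then:*

*i) $\Gamma\le1/q$.*

*ii) If signals are also standardized, $\Gamma\le42$ for every $q$.*

We have not optimized the constant 42. It matters because it does not depend on $q$, the correlations, the condition number, the complexity, or the signal strength. Each of the two conditions is needed for such a constant to exist.

**Theorem 3** *Fix $q\in(0,1)$. In each of the following cases, some economy with this $q$ has tuning loss at least $\gamma$:*

*i) signals are randomly ordered and $\gamma<(1+q)^2/(4q)$;*

*ii) signals are standardized and $\gamma<1/(2q^2)$;*

*iii) signals are unrestricted and $\gamma$ is any finite number.*

In case iii), an analyst who insists on a positive $R^2$ gives up all but an arbitrarily small fraction of the available Sharpe ratio. This happens even if she omits only one percent of the signals.

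## 6 Conclusion

In the Gaussian version of the KMZ model, the usefulness of $R^2$ after tuning depends on how the signals were chosen. For randomly oriented signals, the best $R^2$ determines the best ridge Sharpe ratio within a sharp factor of $\sqrt{2-q}$. For standardized signals in random order, it does so within a universal constant. For arbitrary signals, no such bound exists.

Two questions remain open. The first is the best constant in Theorem 2 ii). The second is the sharp bound at a fixed complexity, since our extremal economies have small $c$.

## References

**Ali, Alnur, J. Zico Kolter, and Ryan J. Tibshirani**, "A continuous-time view of early stopping for least squares regression," *AISTATS*, 2019.

**Bach, Francis**, "High-dimensional analysis of double descent for linear regression with random projections," *SIAM Journal on Mathematics of Data Science*, 2024, *6*.

**Biane, Philippe**, "Processes with free increments," *Mathematische Zeitschrift*, 1998, *227*.

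**Campbell, John Y. and Samuel B. Thompson**, "Predicting excess stock returns out of sample: Can anything beat the historical average?," *Review of Financial Studies*, 2008, *21*.

**Cenesizoglu, Tolga and Allan Timmermann**, "Do return prediction models add economic value?," *Journal of Banking & Finance*, 2012, *36*.

**Collins, Benoît and Piotr Śniady**, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Communications in Mathematical Physics*, 2006, *264*.

**Dhillon, Paramveer, Dean Foster, Sham Kakade, and Lyle Ungar**, "A risk comparison of ordinary least squares vs ridge regression," *Journal of Machine Learning Research*, 2013, *14*.

**Dörsek, Philipp**, "A Hilbert space perspective on the virtue of complexity in return prediction," arXiv:2612.47386, 2026.

**Guo, Hui, Jiawei Huang, Runze Li, and Yan Yu**, "(Mis)understanding benign overfitting in equity return prediction," arXiv:2608.23761, 2026.

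**Hastie, Trevor, Andrea Montanari, Saharon Rosset, and Ryan J. Tibshirani**, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 2022, *50*.

**Kelly, Bryan and Semyon Malamud**, "Understanding the virtue of complexity," Swiss Finance Institute Research Paper 25-96, 2025.

**Kelly, Bryan, Semyon Malamud, and Kangying Zhou**, "The virtue of complexity in return prediction," *Journal of Finance*, 2024, *79*. Our numbering follows Swiss Finance Institute Research Paper 21-90, October 2022.

**Leitch, Gordon and J. Ernest Tanner**, "Economic forecast evaluation: Profits versus the conventional error measures," *American Economic Review*, 1991, *81*.

**LeJeune, Daniel, Pratik Patil, Hamid Javadi, Richard Baraniuk, and Ryan J. Tibshirani**, "Asymptotics of the sketched pseudoinverse," *SIAM Journal on Mathematics of Data Science*, 2024, *6*.

**Mourtada, Jaouad and Lorenzo Rosasco**, "An elementary analysis of ridge regression with random design," *Comptes Rendus Mathématique*, 2022, *360*.

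**Nagel, Stefan**, "Seemingly virtuous complexity in return prediction," NBER Working Paper 34104, 2025.

**Patil, Pratik and Daniel LeJeune**, "Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning," *ICLR*, 2024.

**Rubio, Francisco and Xavier Mestre**, "Spectral convergence for a general class of random matrices," *Statistics & Probability Letters*, 2011, *81*.

**Simon, James B., Dhruva Karkada, Nikhil Ghosh, and Mikhail Belkin**, "More is better in modern machine learning," *ICLR*, 2024.

**Voiculescu, Dan**, "Limit laws for random matrices and free products," *Inventiones Mathematicae*, 1991, *104*.

# APPENDIX

## A Proofs for Section 3

**Proof of Proposition 1.** Condition on $\Psi$ and $\beta$. By joint normality we can write $S_t^{(1)}=\Sigma^{1/2}Z_t$ and $R_{t+1}=Z_t'v+\tilde\varepsilon_{t+1}$. Here $Z_t$ is standard normal, $v=(\Sigma^+)^{1/2}(\Psi\beta)^{(1)}$, and $\tilde\varepsilon$ is independent normal noise with variance $1+\beta'\Psi\beta-\|v\|^2$. The forecast is $Z'\hat v$, where

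$$\hat v=\Sigma^{1/2}\big(zI+\Sigma^{1/2}W\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\,T^{-1}\sum_tZ_tR_{t+1},\qquad W=T^{-1}\sum_tZ_tZ_t' .$$

Both $\|W\|$ and $\|T^{-1}\sum_tZ_tR_{t+1}\|$ are bounded in probability. So replacing $\Sigma$ by $\Sigma+\epsilon I$, with $v$ fixed, moves $\hat v$ by $O_p(\sqrt\epsilon)$, uniformly in $T$. Apply Fact 1 with $\theta=(\Sigma+\epsilon I)^{-1/2}v$ and let $\epsilon\to0$. Up to $o_p(1)$, the expected return is $v'\ell(\Sigma)v$ and the mean squared error is

$$\frac{1+\beta'\Psi\beta-v'(2\ell-\ell^2)(\Sigma)v}{1-D}.$$

Given $\Psi$, the vector $v$ is centered Gaussian, its covariance has norm $O(1/P)$, and $\mathbb E(e_j'v)^2=bg_j/P$. Therefore $v'\ell^i(\Sigma)v\to a\int g\ell^i\,dn$ for $i=1,2$. Likewise $1+\beta'\Psi\beta\to V$. This gives $\mathcal E$ and $M$, and $\mathcal L=M-V+2\mathcal E$ gives the last formula. □

We will also need a matrix representation. Let $\Pi$ be the coordinate projection onto the observed signals, and set

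$$K=\Psi^{1/2}\Pi\Psi^{1/2},\qquad A=\ell_\kappa(K).$$

The positive eigenvalues of $K$ are the positive $x_j$. The corresponding unit eigenvectors are $u_j=\Psi^{1/2}e_j/\sqrt{x_j}$, with $e_j$ padded by zeros, and $u_j'\Psi u_j=g_j$. Hence

$$T^{-1}\big(\operatorname{tr}A,\ \operatorname{tr}A^2,\ \operatorname{tr}\Psi A,\ \operatorname{tr}(I+\Psi)A^2\big)\to(d,D,E,L).\tag{2}$$

**Proof of Lemma 1.** i) With $a=M_*$, Proposition 1 gives

$$(M-M_*)(1-D)=M_*\big(r-(2E-L)\big).$$

The left side is nonnegative, so $2E-L\le r$. For large $\kappa$ we have $2E-L>0$, so $r>0$. Finally, $V=1+M_*\tau$ gives $r=\tau-1+1/M_*>\tau-1$.

ii) We have $\mathcal E=M_*E$ and $\mathcal L\ge M_*L$. Thus $\rho^2\le M_*C/V$, while $R^2_*=M_*r/V$.

iii) By Cauchy–Schwarz,

$$(\operatorname{tr}\Psi A)^2\le\operatorname{tr}\big((I+\Psi)A^2\big)\operatorname{tr}\big(\Psi^2(I+\Psi)^{-1}\big),$$

so $C\le B(1)$. Similarly, $E^2\le L\int g\,dn$. By (2), $E\le\tau$, and letting $\kappa\to0$ gives $\int g\,dn\le\tau$.

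iv) If $E>r$, then $d<\tau-r<1$, so $\kappa$ is feasible. Then $r\ge2E-L\ge E$, a contradiction. □

Appendices B and C use normalized units.

## B Proofs for Randomly Oriented Signals

**Proof of Proposition 2.** We have $C(\kappa)=2\alpha E-\alpha^2L$ with $\alpha=E/L$. Write $\alpha\ell_\kappa=y\bar\ell$, where

$$y(x)=t\,\frac{1+x/\bar\kappa}{1+x/\kappa},\qquad t=\frac{\alpha\bar\kappa}{\kappa}.$$

Put $j=1-\bar\ell$ and $e=g-x\ge0$. Since $\kappa\ge\bar\kappa$, we have $jy\le t\le y$. Because $(x+\bar\kappa)\bar\ell=x$, the calibration condition reads

$$(1-\bar\kappa)\int\bar\ell^2dn=\int e\bar\ell j\,dn.\tag{3}$$

Use $\bar E=2\bar E-\bar L$ and $1+g=(x+\bar\kappa)+e+(1-\bar\kappa)$ to get

$$
\begin{aligned}
C(\kappa)-\bar E={}&-\int x\bar\ell(y-1)^2dn+\int e\bar\ell\big[2(y-1)-\bar\ell(y^2-1)\big]dn\\
&-(1-\bar\kappa)\int\bar\ell^2(y^2-1)\,dn .
\end{aligned}
$$

Drop the first term. In the last term, use $y\ge t$ and then (3). Since $t\ge jy$,

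$$C(\kappa)-\bar E\le\int e\bar\ell\big[2y-1-\bar\ell y^2-jt^2\big]dn\le\int e\bar\ell\big[2y-1-(1-j+j^3)y^2\big]dn .$$

The last bracket is at most $(1-j+j^3)^{-1}-1$. The claim follows because $j-j^3\le2/(3\sqrt3)$ on $[0,1]$. □

Under random orientation, $\Psi$ and $\Pi$ are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). Subordination for free products (Biane, 1998), combined with the $S$-transform of a projection, gives the following known formula. LeJeune et al. (2024) develop it for orthogonal sketches.

**Fact 2** *For randomly oriented signals and each $\kappa>0$, there is a $\mu>0$ such that*

$$d=\int\ell_\mu\,dN,\qquad E=\int\lambda\ell_\mu\,dN=\tau-\mu d,\qquad \kappa=\mu\,\frac{k-d}{c-d}.\tag{4}$$

**Proof of the upper bound in Theorem 1.** By Lemma 1 ii), it suffices to show that $\bar E\le r$ and that $C(\kappa)\le(2-q)\bar E$ for all $\kappa$.

*Step 1: Heavier shrinkage.* By (4), $\kappa\le q\mu$. Since $\int x\,dn=q\tau$,

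$$\int x\ell\,dn=q\tau-\kappa d\ge q(\tau-\mu d)=qE .$$

Proposition 2 then gives $C(\kappa)\le(2-q)\bar E$ for $\kappa\ge\bar\kappa$.

*Step 2: Concavity.* Regard $E$ as a function of $d$, and let $m$ be its slope. Since $\kappa\,\partial_\kappa\ell_\kappa=-\ell_\kappa(1-\ell_\kappa)$, differentiating in $\kappa$ and in $\mu$ gives

$$m=\frac{\int g\ell(1-\ell)\,dn}{d-D}=\frac{\int\lambda\,\ell_\mu(1-\ell_\mu)\,dN}{\int\ell_\mu(1-\ell_\mu)\,dN}.\tag{5}$$

The first expression implies

$$L-E=d-(1+m)(d-D).\tag{6}$$

The second is the mean of $\lambda$ under weights proportional to $\lambda/(\lambda+\mu)^2$. Raising $\mu$ multiplies these weights by an increasing function of $\lambda$, so $m$ is nondecreasing in $\mu$. As $d$ decreases in $\mu$, $E$ is concave in $d$. Since $E\to0$ as $d\to0$, we also have $md\le E$.

*Step 3: Lighter shrinkage.* Let $\kappa\le\bar\kappa$. Then $m\le\bar m$. Also $\alpha=E/L\le1$, because $\bar\kappa$ is the smallest calibrated value. Put $F=\bar E-\bar m\bar d\ge0$. Concavity gives $E\le F+\bar md$. Equation (6) and $D\ge d^2/k$ give

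$$L-E\ge(1+\bar m)d^2/k-\bar md .$$

Therefore

$$
\begin{aligned}
C(\kappa)&=(2\alpha-\alpha^2)E-\alpha^2(L-E)\\
&\le F+2\bar m\,\alpha d-(1+\bar m)\frac{(\alpha d)^2}{k}\ \le\ F+\frac{k\bar m^2}{1+\bar m}.
\end{aligned}
$$

With $f=\bar d/k\in(0,1)$, this says

$$C(\kappa)\le\bar E+\bar m\bar d\,X_1,\qquad X_1=\frac{\bar m}{f(1+\bar m)}-1.\tag{7}$$

*Step 4: A second bound.* From now on, $\mu$ corresponds to $\bar\kappa$. Put $\eta=\int\ell_\mu^2dN/\bar d\in(0,1)$. Since $\lambda(1-\ell_\mu)=\mu\ell_\mu$, equation (5) gives $\bar m=\mu\eta/(1-\eta)$. Applying Cauchy–Schwarz to $\lambda=\lambda\ell_\mu+\mu\ell_\mu$ gives

$$\frac{\lambda^2}{1+\lambda}\le\lambda\ell_\mu^2+\mu^2\ell_\mu^2=\lambda\ell_\mu+\mu(\mu-1)\ell_\mu^2 .$$

Integrate and use Lemma 1 iii). For every $\kappa$,

$$C(\kappa)\le\bar E+\bar m\bar d\,X_2,\qquad X_2=(\mu-1)(1-\eta).\tag{8}$$

*Step 5: One of the two bounds suffices.* Take logarithms in the last equation of (4) and differentiate with respect to $d$ at $\bar d$:

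$$\frac1{\bar d-\bar D}=\frac1{\bar d(1-\eta)}+\frac1{k-\bar d}-\frac1{c-\bar d}.$$

By (6) and calibration, $\bar d/(\bar d-\bar D)=1+\bar m$. Hence

$$1+\bar m=\frac1{1-\eta}+\frac{f\zeta}{1-f},\qquad \zeta=\frac{1-q}{1-qf}.\tag{9}$$

Note that $\zeta(1-f)\le1-q$. Substituting $\bar m=\mu\eta/(1-\eta)$ into (9) gives

$$\mu-1=\frac{1-\eta}{\eta}\cdot\frac{f\zeta}{1-f}>0.\tag{10}$$

If $\eta\ge f$, then (10) gives

$$X_2=\frac{(1-\eta)^2}{\eta}\cdot\frac{f\zeta}{1-f}\le\zeta(1-f)\le1-q .$$

If $\eta<f$, then (9) gives $1+\bar m<(1+f\zeta)/(1-f)$. Thus

$$X_1<\frac{1+\zeta}{1+f\zeta}-1=\frac{\zeta(1-f)}{1+f\zeta}\le1-q .$$

Since $\bar m\bar d\le\bar E$, either (7) or (8) yields $C(\kappa)\le(2-q)\bar E$ for all $\kappa\le\bar\kappa$.

Finally, (10) and (4) give $\bar d\le\mu\bar d=\tau-\bar E$. So $\bar E\le r$ by Lemma 1 iv). □

Sharpness is proved in Appendix D.

## C Proof of Theorem 2

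Condition on the covariance matrix before relabeling, and call it $\Psi$. The observed set is then uniform of size $P_1$. It can be coupled with a set that contains each signal independently with probability $q$, so that the two differ in $o(P)$ elements on average. Each element changes $A$ by a rank-one matrix of norm at most one.

We may therefore compute $d=\lim T^{-1}\mathbb E\operatorname{tr}A$ and $E=\lim T^{-1}\mathbb E\operatorname{tr}\Psi A$ under independent sampling. Then $K=\sum_i\xi_i\phi_i\phi_i'$, where the $\phi_i$ are the columns of $\Psi^{1/2}$ and the $\xi_i$ are independent Bernoulli$(q)$ variables.

### C.1 Random Order

Take $\kappa=1$, $H=I+\Psi$, and $Y=\Psi H^{-1}$. Let $J$ be the observed set. Completing the square gives

$$\operatorname{tr}\Psi A=\operatorname{tr}\big(\Psi_{\cdot J}(H_{JJ})^{-1}\Psi_{J\cdot}\big)\ge2\operatorname{tr}(\Psi\Pi Y)-\operatorname{tr}(Y\Pi H\Pi Y).$$

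We have $\mathbb E[\Pi H\Pi]=q^2H+q(1-q)\operatorname{diag}H$. Both $Y^2$ and $H$ are increasing functions of $\Psi$. Chebyshev's association inequality, applied to the spectral measure of the $i$th coordinate vector, therefore gives $(Y^2)_{ii}H_{ii}\le(Y^2H)_{ii}$. Since $Y^2H=\Psi Y$,

$$\mathbb E\operatorname{tr}\Psi A\ge\big(2q-q^2-q(1-q)\big)\operatorname{tr}\Psi Y=q\operatorname{tr}\Psi Y .$$

Thus $E(1)\ge qB(1)$. At $\kappa=1$ we also have $L\le E$ and

$$d=\int x(1-\ell)\,dn\le\int g(1-\ell)\,dn\le\tau-E .$$

Lemma 1 now gives $C\le B(1)\le E(1)/q\le r/q$, which proves part i). □

### C.2 Random Order and Equal Variances

Let $w=\Psi_{ii}=\|\phi_i\|^2$. For $\kappa>0$, define, for this subsection only,

$$p=\frac{w}{w+\kappa},\qquad\mu=\frac{w+\kappa}{q},\qquad h(x)=\frac{\ell_\kappa(x)}{p},\qquad u=\frac{E}{\mu kp^2}.$$

Then $\tau=kp\mu$ and $\int(w-x)\,dn=0$. Also,

$$1-h(x)=\frac{\kappa}{x+\kappa}\cdot\frac{w-x}{w}.\tag{11}$$

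The leave-one-out step in the next lemma is in the spirit of Mourtada and Rosasco (2022).

**Lemma 2** *For every $\kappa>0$,*

$$E\ge B(\mu),\qquad d\le kp,\qquad\int(1-h)^2dn\le ku,\qquad D\le kp^2+E/\mu .$$

**Proof.** Let $G\succeq\kappa I$ and $s=\phi_i'G^{-1}\phi_i\le w/\kappa$. Then $q/(1+s)\ge\kappa/\mu$. Averaging over $\xi_i$ and using the Sherman–Morrison formula,

$$\mathbb E(G+\xi_i\phi_i\phi_i')^{-1}=G^{-1}-\frac{q}{1+s}G^{-1}\phi_i\phi_i'G^{-1}\preceq\Big(G+\frac\kappa\mu\phi_i\phi_i'\Big)^{-1}.$$

Apply this to each $i$ in turn to get $\mathbb E(\kappa I+K)^{-1}\preceq(\kappa I+\kappa\Psi/\mu)^{-1}$. Thus $\mathbb EA\succeq\ell_\mu(\Psi)$, and $E\ge B(\mu)$.

Next let $s_i=\phi_i'(\kappa I+K-\xi_i\phi_i\phi_i')^{-1}\phi_i$. This variable is independent of $\xi_i$ and lies between $\phi_i'(\kappa I+K)^{-1}\phi_i$ and $w/\kappa$. Therefore

$$\mathbb E\operatorname{tr}A=q\sum_i\mathbb E\frac{s_i}{1+s_i}\ge\frac\kappa\mu\,\mathbb E\operatorname{tr}\Psi(\kappa I+K)^{-1}=\frac1\mu\,\mathbb E\operatorname{tr}\Psi(I-A).$$

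So $d\ge(\tau-E)/\mu$, which is equivalent to $\int(1-h)\,dn\le E/(\mu p)$.

By (11),

$$(1-h)^2\le(1-h)\frac{w-x}{w}=\frac{1-h}{p}-\frac{\kappa(w-x)}{w^2}.$$

Integrating gives

$$0\le\int(1-h)^2dn\le\frac1p\int(1-h)\,dn\le ku .$$

In particular $\int h\,dn\le k$, so $d\le kp$. Finally,

$$D=p^2\Big(\int(1-h)^2dn+2\int h\,dn-k\Big)\le kp^2(1+u)=kp^2+E/\mu .\qquad\square$$

**Lemma 3** *Evaluate $E$, $D$, $p$, and $u$ at a fixed $\kappa>0$.*

*i) If $\kappa_0\ge\kappa$, then $C(\kappa_0)\le E+E^2/D$.*

*ii) If $\kappa_0\le\kappa$ and $u<1$, then $C(\kappa_0)\le E+\dfrac{4E^2}{kp^2(1-\sqrt u)^2}$.*

**Proof.** A subscript 0 denotes evaluation at $\kappa_0$.

i) We have $(1-\ell)\ell_0\le(\kappa/\kappa_0)\ell\le\ell_0$. The second inequality gives $\kappa/\kappa_0\le\sqrt{D_0/D}$. Hence

$$E_0=\int g\ell\ell_0\,dn+\int g(1-\ell)\ell_0\,dn\le\sqrt{E}\sqrt{L_0-D_0}+\frac{E}{\sqrt D}\sqrt{D_0}.$$

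The claim follows from Cauchy–Schwarz.

ii) By (11), $h_0$ lies between $1$ and $h$. The triangle inequality and Lemma 2 therefore give

$$\sqrt{D_0}\ge p_0\sqrt k\,(1-\sqrt u).\tag{12}$$

For the same reason, $A_0\preceq p_0(A/p+Z)$, where $Z=\sum_{x_j>0}|1-h(x_j)|\,u_ju_j'$.

Put $Y=\ell_\mu(\Psi)$, so that $\Psi=\Psi Y+\mu Y$ and $\mu Y\preceq\Psi$. Then

$$\operatorname{tr}\Psi A_0\le\sqrt{\operatorname{tr}\Psi Y^2\,\operatorname{tr}\Psi A_0^2}+\frac{p_0}{p}\operatorname{tr}\Psi A+p_0\sqrt{\mu^2\operatorname{tr}Y^2\,\operatorname{tr}Z^2}.$$

Both $\Psi Y^2$ and $\mu Y^2$ are dominated by $\Psi Y$, and $T^{-1}\operatorname{tr}\Psi Y\to B(\mu)\le E$. By Lemma 2, $T^{-1}\operatorname{tr}Z^2\le E/(\mu p^2)+o_p(1)$. Dividing by $T$ and passing to the limit,

$$E_0\le\sqrt E\sqrt{L_0-D_0}+2p_0E/p .$$

Bound $p_0$ by (12) and apply Cauchy–Schwarz. □

**Proof of Theorem 2 ii).** We show that $\sup C\le42r$. We use two observations.

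First, $L\le E+D$. So any feasible $\kappa$ with $D\le E/2$ satisfies $E\le2r$, by Lemma 1 i).

Second, suppose that $E\le2r$ and $\mu\le20$ at some $\kappa>0$. Then

$$\sup C\le B(1)\le20B(20)\le20B(\mu)\le20E\le40r.\tag{13}$$

The ratio $D/E$ is continuous and tends to zero as $\kappa\to\infty$, so there are two cases.

*Case 1: $D=E/2$ at some feasible $\kappa$.* By (13) we may assume that $\mu>20$ there. Lemma 2 gives $kp^2\ge E/2-E/20=9E/20$, and hence $u\le1/9$. By Lemma 3,

$$\sup C\le\max\Big\{3E,\ E+4\cdot\frac{20}9\cdot\frac94E\Big\}=21E\le42r .$$

*Case 2: $D<E/2$ at every feasible $\kappa$.* Then $E\le2r$ on the whole feasible set. If $\kappa_{\min}=0$, then

$$\sup C\le\int g\,dn=\lim_{\kappa\to0}E\le2r .$$

Otherwise, $d=1$ and $E\le2r$ at $\kappa_{\min}$. By (13) we may assume that $\mu>20$ there. Lemma 2 gives $1\le kp=\tau/\mu$, so $\tau>20$. Hence $r>\tau-1>\tau/2$, and $\sup C\le\tau\le2r$. □

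## D Lower Bounds

All of our examples use weak signals. Fix $q$ and the sequence of covariance matrices, and define

$$k_+=n((0,\infty)),\qquad\Gamma_0=\frac{\big(\int g\,dn\big)^2\int x^2dn}{k_+\big(\int gx\,dn\big)^2}.$$

Changing $c$ multiplies $n$ by a constant and leaves $g$ unchanged. So $\Gamma_0$ depends on neither $b$ nor $c$.

**Lemma 4** *If $\gamma<\Gamma_0$, there are $b,c>0$ for which the economy has tuning loss at least $\gamma$.*

**Proof.** Fix $c<1$, so that every $\kappa$ is feasible. Let $a=b/c\to0$. Then $V\to1$. Since $\rho^2\le(V-1)/V$, we have $SR^2/\rho^2\to1$ uniformly in $z$. Proposition 1 gives

$$VR^2=\frac{a\int g(2\ell-\ell^2)\,dn-VD}{1-D}.$$

If $R^2>0$, then $D\le2aE\le2a\big(D\int g^2dn\big)^{1/2}$, so $D=O(a^2)$. Uniformly over such penalties, it follows that $\kappa\to\infty$ and $\ell=(1+o(1))x/\kappa$ on the support of $n$. For these penalties $1\le M\le V$, so $\mathcal L=(1+o(1))D$. Hence

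$$\frac{\rho^2}{a^2}\to\frac{(\int gx\,dn)^2}{\int x^2dn}\quad\text{uniformly on }\{z:R^2(z)>0\}.$$

For a fixed $\kappa$, on the other hand, $M\to1/(1-D)$ and $\rho^2/a^2\to(1-D)E^2/D$. As $\kappa\to0$, this tends to $(1-k_+)(\int g\,dn)^2/k_+$.

The ratio of the two limits is $(1-k_+)\Gamma_0\ge(1-c)\Gamma_0$. Choose $c$ so that this exceeds $\gamma$, and then take $a$ small. □

If $\Psi$ is a projection, then $(\Psi^2)_{1,1}=\Sigma$, so $g=1$ on $(0,\infty)$. In that case

$$\Gamma_0=\frac{k_+\int x^2dn}{\big(\int x\,dn\big)^2}.\tag{14}$$

**Proof of sharpness in Theorem 1.** Let $\Psi$ be a uniformly random projection of rank $P_1$. Assumption 2 holds by asymptotic freeness. With $f=d/k$, Fact 2 gives $f=1/(1+\mu)$ and

$$\kappa=\frac{q(1-f)^2}{f(1-qf)}.$$

Letting $\kappa\to0$ gives $f\to1$, so $k_+=k$. As $\kappa\to\infty$,

$$f=\frac q\kappa-\frac{(2-q)q^2}{\kappa^2}+O(\kappa^{-3}).$$

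Comparing with the expansion of $d=\int x/(x+\kappa)\,dn$ gives $\int x\,dn=kq$ and $\int x^2dn=kq^2(2-q)$. By (14), $\Gamma_0=2-q$. Lemma 4 completes the proof. □

**Proof of Theorem 3.** i) Build $\Psi$ from independent blocks of $\nu+1$ signals. Each block contains one signal of variance one and, independent of it, $\nu$ identical signals of variance $1/\nu$. This $\Psi$ is a projection. Order the signals at random.

In the limit, the single signal of a block is observed with probability $q$ and contributes the eigenvalue one. The identical signals contribute an eigenvalue distributed as $\mathrm{Bin}(\nu,q)/\nu$. All other eigenvalues are zero. Up to the common factor $c/(\nu+1)$, the law of large numbers gives

$$k_+=q+1-(1-q)^\nu,\qquad\int x\,dn=2q,\qquad\int x^2dn=q+q^2+\frac{q(1-q)}\nu .$$

By (14), $\Gamma_0\to(1+q)^2/(4q)$ as $\nu\to\infty$. Apply Lemma 4 with $\nu$ large and fixed.

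ii) and iii) Let $U_j$ and $W_j$, for $j\le P_1/2$, be independent standard normal variables. The observed signals are the pairs

$$\sqrt{1-\epsilon}\,U_j\pm\sqrt\epsilon\,W_j .$$

The omitted signals are copies of $\sqrt s\,W_j$, spread as evenly as possible over $j$. For fixed $q$ and $s$, the matrix $\Psi$ is uniformly bounded.

The measure $n$ puts mass $k/2$ on each of $2(1-\epsilon)$ and $2\epsilon$, so $k_+=k$. The observed signals span all signals, so

$$\int g\,dn=\tau=k+s(c-k).$$

Each omitted signal has covariance $\pm\sqrt{s\epsilon}$ with exactly two observed signals, so

$$\int gx\,dn=\int x^2dn+2s\epsilon(c-k).$$

As $\epsilon\to0$, we have $\int x^2dn\to2k$, and therefore

$$\Gamma_0\to\frac{\big(q+s(1-q)\big)^2}{2q^2}.$$

With $s=1$, the signals are standardized and the limit is $1/(2q^2)$. With $s$ large, it exceeds any given $\gamma$. In each case, apply Lemma 4 with $\epsilon$ small and fixed. □
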